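\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newcommand{\hN}{\mathcal{N}}
\newcommand{\hF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Simple Convergence Proof for\\ Demand Shaping in Cellular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Demand shaping relieves a cellular network by moving flexible traffic away from the busy hours. Zhou and Chen proposed a distributed and randomized algorithm that does this for continuous-rate and discrete-rate applications together. Their main theorem states that it converges almost surely to an equilibrium. In this paper, we give an elementary and self-contained proof that uses no martingale theory. A telescoping sum shows that every limit point is an equilibrium, and a geometric series shows that a run started near an equilibrium converges with probability near one. The Markov property then yields the theorem. The proof covers the passage from convergence of the objective value to convergence of the schedules, which the original argument leaves unproved, and it also gives a geometric rate.
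\end{abstract}

\begin{IEEEkeywords}
Demand shaping, randomized algorithm, almost sure convergence, projected gradient, error bound.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A cellular network has to be built for its busiest hour, although much of its traffic could wait. Some deferrable applications (DAs), such as backups, accept any rate within given bounds. Others, such as video sessions, run at a fixed rate without interruption, and only their starting time can be chosen. Flattening the total traffic is thus a problem with both continuous and discrete variables.

The offline demand shaping (Off-DS) algorithm of Zhou and Chen \cite{ZC} lets all DAs respond at once to the current total traffic. Each takes a projected gradient step, and each discrete DA then rounds the result at random. The main theorem \cite[Theorem~3]{ZC} asserts that the schedules converge almost surely to an equilibrium. The argument given there tracks the variances of the random steps, treats the two kinds of DA separately, applies the martingale convergence theorem to the objective value, and studies a limiting distribution through the equality cases of several inequalities.

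In this paper, we prove the same theorem, for any mix of DAs and any starting point, from two facts.
\begin{enumerate}
\item The expected step tends to zero. We subtract from the objective a term that is constant on the feasible set. The rounding then has no effect on the expected objective, and one deterministic inequality handles all DAs.
\item Near an equilibrium, convergence is very likely. While the discrete DAs stand still, the distance to a set of equilibria shrinks geometrically. The chance that they ever move is therefore at most a small geometric series.
\end{enumerate}
No variances, martingale convergence theorem, limiting distributions or equality cases are needed.

Section~\ref{sec:rw} discusses earlier work, and Section~\ref{sec:model} recalls the model. The algorithm and the whole proof are in Section~\ref{sec:off}. Section~\ref{sec:num} works out a small instance, and Section~\ref{sec:con} closes the paper.

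\section{Related Work and Issues}\label{sec:rw}
The closest predecessor of \cite{ZC} is the work of Gan \emph{et al.} \cite{GTL12,GTL14} on electric vehicle charging, from which the randomized update and its supermartingale analysis originate. In \cite{GTL14} they prove convergence to the \emph{set} of stationary profiles, and convergence to a single profile when every load has finitely many choices.

With both kinds of DA present there is a further issue. The continuous DAs may move forever, so a discrete DA may have a positive probability of changing its schedule at every iteration; see Section~\ref{sec:num}. One must show that only finitely many changes occur. The argument in \cite{ZC} does not address this point (Remark~\ref{rem:gap}), and we know of no later proof that does.

Our tools are classical. The descent inequality \eqref{eq:descent} is essentially the one in \cite[Theorem~1]{ZC}. We derive it in the spirit of the mixed extension of a potential game \cite{MS}. Inequality \eqref{eq:hoffman} is a case of Hoffman's error bound \cite{Hoffman}; we include a direct proof and claim no novelty for it. Deducing a geometric rate from such a bound is a standard idea; see Luo and Tseng \cite{LT} and, for general averaged operators, van Treek \emph{et al.} \cite{TPVZ}. Our contribution is to use that rate to control the random choices, which removes the need for the martingale analysis.

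We consider only the convergence theorem. The suboptimality bounds and the online algorithm of \cite{ZC} are not revisited.

\section{System Model and Problem Formulation}\label{sec:model}
We use the model of \cite{ZC} with complete information. A day has $T$ timeslots, and a traffic profile is a vector in $\mathbb{R}^T$. Norms are Euclidean unless marked otherwise.

\subsection{Non-Deferrable and Deferrable Applications}
The non-deferrable applications contribute a known base profile $b$. The set $\hN$ of $N$ DAs splits into a set $\hN'$ of $N'$ continuous DAs and a set $\hN''$ of discrete DAs. Either set may be empty.

A continuous DA $n$ chooses its profile $p_n$ from the nonempty polytope
\[
K_n=\Big\{p_n:\ \underline{p}_n\le p_n\le\overline{p}_n,\ \sum_{t=1}^T p_n(t)=P_n\Big\}.
\]
A discrete DA $n$ chooses $p_n$ from a nonempty finite set $\hF_n=\{f_{n,1},\dots,f_{n,A_n}\}$, which has one element for each admissible starting time. Each $f_{n,a}$ equals $r_n>0$ on $l_n\ge1$ consecutive timeslots and is zero elsewhere. For such a DA we put $K_n=\mathrm{conv}(\hF_n)$.

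\subsection{Problem Formulation}
The feasible schedules $p=(p_n)_{n\in\hN}$ form the compact set
\[
X=\prod_{n\in\hN'}K_n\times\prod_{n\in\hN''}\hF_n .
\]
The goal is to minimize over $X$ the time variance of the average profile
\[
d(p)=\frac1N\Big(b+\sum_{n\in\hN}p_n\Big).
\]
Since the total traffic is fixed, this amounts to minimizing $\|d(p)\|^2$.

\section{Offline Demand Shaping Algorithm}\label{sec:off}

\subsection{Distributed Algorithm}
Let $\Pi_n$ be the Euclidean projection onto $K_n$. Recall that $\Pi_n$ is $1$-Lipschitz, and that $\Pi_n(v)$ is the unique $z\in K_n$ with
\begin{equation}\label{eq:proj}
\langle v-z,\,y-z\rangle\le0\quad\text{for all }y\in K_n.
\end{equation}
Algorithm~\ref{alg} restates the Off-DS algorithm in this notation.

\begin{algorithm}
\caption{Off-DS Algorithm \cite{ZC}}\label{alg}
Given the schedule $p^k$:
\begin{enumerate}
\item A coordinator broadcasts $d^k=d(p^k)$.
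\item Each DA $n\in\hN'$ sets $p_n^{k+1}=\Pi_n(p_n^k-d^k)$.
\item Each DA $n\in\hN''$ writes
\[
\Pi_n\Big(\frac{N}{N-1}(p_n^k-d^k)\Big)=\sum_{a=1}^{A_n}u_{n,a}f_{n,a}
\]
as a convex combination, and draws $p_n^{k+1}=f_{n,a}$ with probability $u_{n,a}$.
\end{enumerate}
\end{algorithm}

As is implicit in \cite{ZC}, the DAs draw independently, and $N\ge2$ if there is a discrete DA. One iteration makes any schedule feasible, so we may take $p^0\in X$. The weights $u_{n,a}$ are unique, because profiles with distinct starting times are linearly independent. Hence $(p^k)$ is a time-homogeneous Markov chain on $X$. We write $\Pr_p$ and $E_p$ for probability and expectation when $p^0=p$.

A schedule $p\in X$ is an \emph{equilibrium} if the algorithm stays there, i.e., if $\Pr_p(p^1=p)=1$. A \emph{switch} is an iteration in which some discrete DA changes its profile.

\subsection{Convergence}
We begin with three relations for a single iteration. Put
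\[
g_n(p)=\begin{cases}
d(p), & n\in\hN',\\
\big(Nd(p)-p_n\big)/(N-1), & n\in\hN''.
\end{cases}
\]
For both kinds of DA, the expected next schedule $M(p)=E_p[p^1]$ is given by
\begin{equation}\label{eq:mean}
M_n(p)=\Pi_n\big(p_n-g_n(p)\big).
\end{equation}
Its distance from $p$, denoted by $\rho(p)=\|M(p)-p\|$, is therefore a Lipschitz function of $p$, with constant $L$, say.

Let $n\in\hN''$. Any $f\in\hF_n$ other than $p_n$ misses a timeslot that $p_n$ uses, so $\langle p_n,p_n-f\rangle\ge r_n^2$. Averaging over the draw gives
\[
r_n^2\,{\Pr}_p(p_n^1\ne p_n)\le\langle p_n,p_n-M_n(p)\rangle\le r_n\sqrt{l_n}\,\rho(p).
\]
With $\kappa=\sum_{n\in\hN''}\sqrt{l_n}/r_n$, we obtain
\begin{equation}\label{eq:switch}
{\Pr}_p(\text{the first iteration is a switch})\le\kappa\rho(p).
\end{equation}

In particular, $p$ is an equilibrium if and only if $\rho(p)=0$. By \eqref{eq:proj} and \eqref{eq:mean}, this is equivalent to
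\begin{equation}\label{eq:eq}
\langle g_n(p),\,y-p_n\rangle\ge0\quad\text{for all }n\in\hN,\ y\in K_n.
\end{equation}

\begin{theorem}\label{thm:step}
From any starting point, $\rho(p^k)\to0$ almost surely.\hfill$\Box$
\end{theorem}
\begin{IEEEproof}
On $\mathbb{R}^{NT}$, define
\[
\Phi(p)=\Big\|b+\sum_{n\in\hN}p_n\Big\|^2-\sum_{n\in\hN''}\|p_n\|^2 .
\]
The squares of the discrete profiles cancel, so $\Phi$ is affine in each discrete profile separately. By independence of the draws, $E_p[\Phi(p^1)]=\Phi(M(p))$ for $p\in X$.

Put $x=M(p)-p$. Taking $y=p_n$ in \eqref{eq:proj} gives $\langle g_n(p),x_n\rangle\le-\|x_n\|^2$. Let $w_n=N$ for $n\in\hN'$ and $w_n=N-1$ for $n\in\hN''$. Since $\|\sum_nx_n\|^2\le N\sum_n\|x_n\|^2$ and $w_n\ge1$,
\begin{align}
&E_p[\Phi(p^1)]-\Phi(p)=\Phi(p+x)-\Phi(p)\nonumber\\
&\ =2\sum_{n\in\hN}w_n\langle g_n(p),x_n\rangle+\Big\|\sum_{n\in\hN}x_n\Big\|^2-\sum_{n\in\hN''}\|x_n\|^2\nonumber\\
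&\ \le-2\sum_{n\in\hN}w_n\|x_n\|^2+\sum_{n\in\hN}w_n\|x_n\|^2\le-\rho(p)^2.\label{eq:descent}
\end{align}
Summing over the iterations yields
\[
E\Big[\sum_{k\ge0}\rho(p^k)^2\Big]\le\max_X\Phi-\min_X\Phi<\infty .
\]
The series is thus finite almost surely, and its terms tend to zero.
\end{IEEEproof}

Let $h(p)$ be the probability that the run started at $p$ does \emph{not} converge to an equilibrium.

\begin{theorem}\label{thm:near}
If $p^*$ is an equilibrium, then $h(p)\to0$ as $p\to p^*$ in $X$.\hfill$\Box$
\end{theorem}
\begin{IEEEproof}
Put $d^*=d(p^*)$ and consider the polytopes
\begin{align*}
Z&=\{p\in X:\ p_n=p_n^*\text{ for all }n\in\hN''\},\\
S&=\{p\in Z:\ d(p)=d^*\}.
\end{align*}
The sets $\hF_n$ are finite, so every $p\in X$ close enough to $p^*$ lies in $Z$. Let $e(p)$ be the distance from $p$ to $S$.

First, every $q\in S$ is an equilibrium. Indeed, $g_n(q)=g_n(p^*)$ for all $n$. The numbers $\langle d^*,q_n-p_n^*\rangle$, $n\in\hN'$, are nonnegative by \eqref{eq:eq} and sum to zero, so they all vanish. Hence \eqref{eq:eq} passes from $p^*$ to $q$. It follows that $\rho\le Le$ on $Z$.

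Second, there is a constant $c\in(0,1)$ with
\begin{equation}\label{eq:hoffman}
c\,e(p)\le\|d(p)-d^*\|\quad\text{for all }p\in Z.
\end{equation}
To see this, cut $Z$ into finitely many polytopes according to the signs of the coordinates of $d(p)-d^*$. On each piece, $\ell(p)=\|d(p)-d^*\|_1$ is affine and $e$ is convex. Since $e$ vanishes wherever $\ell$ does, some constant $H$ satisfies $e\le H\ell$ at the finitely many vertices of the pieces. By convexity, $e\le H\ell$ on all of $Z$. Now use $\|\cdot\|_1\le\sqrt T\,\|\cdot\|$.

Third, let $G:Z\to Z$ be the iteration without a switch, which updates the continuous DAs and keeps the discrete ones fixed. Given $p\in Z$, let $q$ be its nearest point in $S$, and put
\[
\delta=d(p)-d^*=\frac1N\sum_{n\in\hN'}(p_n-q_n).
\]
For $n\in\hN'$ we have $G_n(p)=\Pi_n(p_n-d(p))$ and $q_n=\Pi_n(q_n-d^*)$. As $\Pi_n$ is $1$-Lipschitz,
\begin{align}
e(G(p))^2&\le\|G(p)-q\|^2\le\sum_{n\in\hN'}\|p_n-q_n-\delta\|^2\nonumber\\
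&=e(p)^2-(2N-N')\|\delta\|^2\le\theta^2e(p)^2,\label{eq:contract}
\end{align}
where $\theta=\sqrt{1-c^2}<1$ and the last step uses \eqref{eq:hoffman}.

Combining \eqref{eq:contract} with $\rho\le Le$, we get, for $p\in Z$ and $j\ge0$,
\begin{equation}\label{eq:geom}
\|G^{j+1}(p)-G^j(p)\|\le\rho(G^j(p))\le L\theta^j\|p-p^*\|.
\end{equation}
So the sequence $G^j(p)$ converges, and $\rho$ vanishes at its limit. The run from $p$ follows this sequence until its first switch, and can therefore fail only if it switches. By \eqref{eq:switch} and \eqref{eq:geom},
\[
h(p)\le\sum_{j\ge0}\kappa\rho(G^j(p))\le\frac{\kappa L}{1-\theta}\,\|p-p^*\|,
\]
which proves the claim.
\end{IEEEproof}

We can now prove the main theorem of \cite{ZC}.

\begin{theorem}\label{thm:main}
From any starting point, with probability one, the schedules $p^k$ of the Off-DS algorithm have a limit $p^\infty$, and $p^\infty$ is an equilibrium.\hfill$\Box$
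\end{theorem}
\begin{IEEEproof}
Consider a run with $\rho(p^k)\to0$. Since $X$ is compact and $\rho$ is continuous, every subsequence of $(p^k)$ has a further subsequence that converges to an equilibrium. Along the latter, $h(p^k)\to0$ by Theorem~\ref{thm:near}. Hence $h(p^k)\to0$ along the whole run. By Theorem~\ref{thm:step}, this happens almost surely.

Whether a run converges to an equilibrium does not depend on its first $k$ terms. The Markov property thus gives $h(p^0)=E[h(p^k)]$ for every $k$. As $0\le h\le1$, letting $k\to\infty$ yields $h(p^0)=0$.
\end{IEEEproof}

\begin{corollary}
Almost surely, there are only finitely many switches, and $p^k\to p^\infty$ at a geometric rate.\hfill$\Box$
\end{corollary}
\begin{IEEEproof}
A convergent sequence in the finite set $\hF_n$ is eventually constant. Once the switches have stopped, apply \eqref{eq:geom} with $p^*=p^\infty$.
\end{IEEEproof}

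\begin{remark}\label{rem:gap}
In \cite{ZC}, Theorem~\ref{thm:main} is inferred from two facts: the objective is a nonnegative supermartingale, and its expected decrease vanishes only at equilibria. These facts alone do not force a chain to converge. Consider states $(y,z)\in[0,\frac12]\times\{0,1\}$, where each step flips $z$ with probability $y$ and replaces $y$ by $y-y^2$. The objective $y$ has both properties. However, from $y_0=\frac12$ we have $1/y_{k+1}\le1/y_k+2$, so $\sum_ky_k=\infty$. The flips are independent, so almost surely there are infinitely many. Some further input is therefore needed, and Theorem~\ref{thm:near} provides it.\hfill$\Box$
\end{remark}

\section{Numerical Example}\label{sec:num}
The following instance shows the geometric series of Theorem~\ref{thm:near} explicitly. Take $T=3$, $N=2$ and $b=(1,0,0)$. The continuous DA has profiles $p_1=(0,1-y,1+y)$ with $|y|\le1$. The discrete DA has $\hF_2=\{(1,0,0),(0,1,0)\}$. Start from $y=1$ and $p_2=(1,0,0)$.

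While $p_2=(1,0,0)$, an iteration switches with probability $y/2$ and replaces $y$ by $y/2$. A switch thus remains possible at every iteration. Yet with probability
\[
\prod_{j\ge1}(1-2^{-j})\approx0.289
\]
none occurs, and the total traffic tends to $(2,1,1)$. Otherwise the discrete DA switches once and then stays at $(0,1,0)$. Each later iteration replaces $y$ by $\frac14+\frac y2$, and the total traffic tends to $(1,\frac32,\frac32)$. So the limit is random, and it need not be reached in finitely many iterations.

\section{Conclusion}\label{sec:con}
We have given an elementary proof that the Off-DS algorithm converges almost surely to an equilibrium. One descent inequality brings the run close to the equilibria, and one contraction estimate makes any further switch unlikely. The same estimates show that the discrete DAs settle after finitely many iterations and that the continuous DAs converge geometrically.

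\end{document}
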